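\documentclass[10pt, oneside, a4paper]{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{geometry}
\usepackage{natbib}
\usepackage[colorlinks, citecolor=black, linkcolor=black]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{A Short Proof of Asymptotic Enhanceability\\ in High-Dimensional Testing Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\cite{kp2019} proved that, under a marginal local asymptotic normality (LAN) condition, the power enhancement principle of \cite{fan2015} applies to \emph{every} test of asymptotic size below one. This holds when the dimension of the parameter diverges slowly enough, and at all rates of divergence if the models are suitably nested. We give a short and elementary proof of both results under the original assumptions. The two error bounds that are needed are null expectations of $\min(L,1)$, where $L$ is a likelihood ratio in one case and an average of likelihood ratios in the other. Since this function is bounded and continuous, the definition of LAN already carries both bounds to the Gaussian limit. There the law of large numbers completes the argument.
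\end{abstract}

\section{Introduction}\label{sec:intro}

Tests of a hypothesis on a long parameter vector tend to be sensitive to some deviations and insensitive to others. The \emph{power enhancement principle} of \cite{fan2015} addresses this by adding to a given test an auxiliary one, whose size tends to zero and whose power tends to one against alternatives that the given test may miss. A test for which such an auxiliary test exists is called \emph{asymptotically enhanceable}. \cite{kp2019}, henceforth KP, showed that unenhanceable tests of asymptotic size below one are common in fixed dimension, but that there are none when the dimension diverges slowly (their Theorem~5.2). For the latter conclusion they assume only local asymptotic normality (LAN) in each fixed dimension. If, in addition, the smaller models can be embedded into the larger ones, then the rate of divergence is irrelevant (their Theorem~5.4).\footnote{Numbered items of KP refer to the January 2019 version of arXiv:1709.04418.}

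The proof in KP averages over orthogonal alternatives and bounds the second moment of a likelihood ratio. LAN gives no control over such moments. KP therefore first replace the model by an exponential family generated by a truncated central sequence, using Theorem~6.76 of \cite{liese}. They then control the total variation error of this replacement, as well as the normalizing constants at all pairwise sums of the alternatives. To analyze the auxiliary test they also need the limit law of the central sequence under the alternatives (Le Cam's third lemma), which they track in a metric for weak convergence. This raises two questions:
\begin{itemize}
\item Can the two theorems be obtained from the definition of LAN, without replacing the model?
\item Which property of the Gaussian limit is responsible for them?
\end{itemize}

We answer the first question affirmatively. Theorems~\ref{thm:slow} and~\ref{thm:all} below are the two theorems of KP, and their proofs take about a page in total. None of the ingredients just listed is used. We take limits only under the null hypothesis, and only of bounded continuous functions of finitely many likelihood ratios. The only limit theorems we invoke are Slutsky's lemma, the continuous mapping theorem, and the weak law of large numbers for i.i.d.\ variables. As to the second question, the proof needs only that the limiting likelihood ratios are i.i.d., have mean one, and can be made small in probability (cf.\ Remark~\ref{rem:beyond}). We also cover the extension given in the appendix of KP (cf.\ Theorem~\ref{thm:asy}).

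\subsection{The argument in a Gaussian location model}\label{sec:gauss}

Write $x \wedge y = \min(x,y)$, and let $e_1, \dots, e_d$ be the standard basis of $\R^d$. Suppose one observes $\xi \sim N_d(\mu, I_d)$ and tests $\mu = 0$. The likelihood ratio of the alternative $\mu = a e_i$ is $Y_i = \exp(a\xi_i - a^2/2)$. The smallest attainable sum of the two error probabilities in testing the null against this alternative is $\E(Y_i \wedge 1)$, the expectation being taken under the null. Against the uniform mixture of the $d$ alternatives it is $\E(\bar{Y}_d \wedge 1)$, where $\bar{Y}_d = d^{-1}\sum_{i=1}^d Y_i$.

First take $a$ large. Then $\E(Y_i \wedge 1)$ is close to zero, so each alternative is easy to detect. Now keep $a$ fixed and take $d$ large. Under the null the $Y_i$ are i.i.d.\ with mean one, so $\E(\bar{Y}_d \wedge 1)$ is close to one. Thus the average power of any test barely exceeds its size, and the same is true of its power against at least one $a e_i$. The likelihood ratio test against that $a e_i$ provides the enhancement.

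Both expectations depend continuously on the null distribution of $(Y_1, \dots, Y_d)$. For this reason the same argument works in an arbitrary LAN model.

\subsection{Related literature}\label{sec:lit}

The theorems proved here are due to KP. From their proof we retain the averaging over orthogonal alternatives, which they trace to \cite{ingster}, the diagonal choice of a slow growth rate, and the transfer of tests along an embedding. What we replace is the analytic core, that is, their Proposition~5.1 and its proof in their Section~7.4. We know of no other proof in this generality. For the Gaussian sequence model, where the second moment can be computed directly, a version appears as Theorem~2.1 of \cite{kp2023}. In the same model \cite{kp2024} show that the set of alternatives on which the Euclidean norm test can be improved has vanishing relative volume. A related limitation on the \emph{local} power of goodness-of-fit tests was found by \cite{janssen}.

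Our tools are classical. The formula for the smallest sum of error probabilities is a form of the Neyman--Pearson lemma. That such risks converge along with the likelihood ratios is a basic idea of Le Cam's theory of limit experiments, cf.\ \cite{lecam}, although we need no result from that theory. Averages of independent likelihood ratios were studied in multichannel signal detection by \cite{dobrushin} and \cite{burnashev}, and laws of large numbers for them yield lower bounds in Gaussian models, e.g., in Section~6 of \cite{dumbgen}. Our contribution is the observation that these tools, applied with the signal strength fixed before the dimension and the dimension fixed before the sample size, give the general theorems directly.

\section{Framework}\label{sec:frame}

We adopt the setting and notation of KP. For each sample size $n \in \N$ and each dimension $d \in \N$ there is an experiment
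\begin{equation}\label{eq:array}
\left(\Omega_{n,d}, \mathcal{A}_{n,d}, \{\PP_{n,d,\theta} : \theta \in \Theta_d\}\right),
\end{equation}
where $\Theta_d \subseteq \R^d$ has $0$ as an interior point. The null hypothesis is $\theta = 0$. A test is a measurable map $\varphi : \Omega_{n,d} \to [0,1]$, and $\E_{n,d,\theta}$ denotes expectation under $\PP_{n,d,\theta}$. Weak convergence is denoted by $\Rightarrow$.

No absolute continuity is assumed. If $f_0$ and $f_\theta$ are densities of $\PP_{n,d,0}$ and $\PP_{n,d,\theta}$ with respect to their sum, the likelihood ratio $L_{n,d}(\theta)$ is $f_\theta/f_0$ where $f_0 > 0$, and $\infty$ elsewhere. It is finite $\PP_{n,d,0}$-almost surely. Splitting the integral according to whether $f_0 > 0$ shows that, for every measurable $g \geq 0$,
\begin{equation}\label{eq:lr}
\E_{n,d,\theta}(g) \geq \E_{n,d,0}\big(g L_{n,d}(\theta)\big), \quad \text{with equality if } g = 0 \text{ on } \{L_{n,d}(\theta) = \infty\}.
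\end{equation}

\section{Asymptotic enhanceability}\label{sec:enh}

Let $d(n)$ be a non-decreasing sequence in $\N$, and let $\varphi_n$ be tests on $\Omega_{n,d(n)}$. Their \emph{asymptotic size} is $\limsup_{n} \E_{n,d(n),0}(\varphi_n)$. The following notion is Definition~3.1 of KP.

\begin{definition}\label{def:enh}
The sequence $\varphi_n$ is \emph{asymptotically enhanceable} if one can find parameters $\theta_n \in \Theta_{d(n)}$ and tests $\nu_n$ on $\Omega_{n,d(n)}$ with
\[
\E_{n,d(n),0}(\nu_n) \to 0, \qquad \E_{n,d(n),\theta_n}(\nu_n) \to 1, \qquad \liminf_{n \to \infty} \E_{n,d(n),\theta_n}(\varphi_n) < 1.
\]
\end{definition}

In that case, passing from $\varphi_n$ to $(\varphi_n + \nu_n) \wedge 1$ preserves the asymptotic size, loses no power, and gains consistency against $\theta_n$.

\section{Main question}\label{sec:question}

It is convenient to work with a finite-sample version of Definition~\ref{def:enh}. We name it after the ``blind spots'' that KP discuss informally.

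\begin{definition}\label{def:blind}
Let $\varepsilon > 0$. A point $\theta \in \Theta_d$ is an \emph{$\varepsilon$-blind spot} of a test $\varphi$ on $\Omega_{n,d}$ if, for some test $\nu$ on $\Omega_{n,d}$,
\begin{equation}\label{eq:blind}
\E_{n,d,\theta}(\varphi) \leq \E_{n,d,0}(\varphi) + \varepsilon
\qquad \text{and} \qquad
\E_{n,d,0}(\nu) + \E_{n,d,\theta}(1-\nu) \leq \varepsilon.
\end{equation}
Let $b(n,d)$ be the infimum of those $\varepsilon > 0$ for which \emph{every} test on $\Omega_{n,d}$ has an $\varepsilon$-blind spot.
\end{definition}

Taking $\nu \equiv 0$ shows that $b(n,d) \leq 1$. Also, every test on $\Omega_{n,d}$ has an $\varepsilon$-blind spot for each $\varepsilon > b(n,d)$.

\begin{remark}\label{rem:reduce}
Suppose $b(n,d(n)) \to 0$, and let $\varphi_n$ have asymptotic size $\alpha < 1$. Choose $\theta_n$ and $\nu_n$ satisfying \eqref{eq:blind} for $\varphi_n$ and $\varepsilon = b(n,d(n)) + 1/n$. Then both error probabilities of $\nu_n$ tend to zero, and
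\begin{equation}\label{eq:alpha}
\limsup_{n \to \infty} \E_{n,d(n),\theta_n}(\varphi_n) \leq \alpha.
\end{equation}
In particular, $\varphi_n$ is asymptotically enhanceable.
\end{remark}

What remains is a question about a double sequence of numbers:
\begin{center}
\textit{For which sequences $d(n)$ does $b(n,d(n))$ converge to zero?}
\end{center}

\section{Asymptotic enhanceability in diverging dimension}\label{sec:main}

We spell out the marginal LAN condition, which is Assumption~2 of KP.\footnote{KP also require the sets $\{h : s_n^{-1}h \in \Theta_d\}$ to increase with $n$. This is not needed here.}

\begin{assumption}[Marginal LAN]\label{as:lan}
There are numbers $s_n > 0$ and, for each fixed $d \in \N$, a symmetric positive definite matrix $\mathsf{I}_d$ and statistics $Z_{n,d} : \Omega_{n,d} \to \R^d$ with the following properties as $n \to \infty$. Under $\PP_{n,d,0}$ one has $Z_{n,d} \Rightarrow N_d(0, \mathsf{I}_d)$. For each $h \in \R^d$ the point $s_n^{-1}h$ eventually lies in $\Theta_d$, and
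\begin{equation}\label{eq:lan}
\log L_{n,d}(s_n^{-1}h) - \big(h'Z_{n,d} - h'\mathsf{I}_d h/2\big) \to 0 \quad \text{in } \PP_{n,d,0}\text{-probability}.
\end{equation}
\end{assumption}

\subsection{Slowly diverging $d(n)$}

Assumption~\ref{as:lan} enters only through the next proposition. Its proof, given in Section~\ref{sec:proofprop}, carries out the argument of Section~\ref{sec:gauss}.

\begin{proposition}\label{prop:key}
Under Assumption~\ref{as:lan}, the numbers $\bar{b}(d) := \limsup_{n \to \infty} b(n,d)$ converge to $0$ as $d \to \infty$.
\end{proposition}

If the iterated limit vanishes, so does the limit along every sufficiently slowly diverging $d(n)$. This gives Theorem~5.2 of KP; the details are in Section~\ref{sec:proofslow}.

\begin{theorem}\label{thm:slow}
Let Assumption~\ref{as:lan} hold. Then some non-decreasing sequence $p(n) \to \infty$ in $\N$ has the following property. Whenever $d(n) \to \infty$ is non-decreasing and $d(n) \leq p(n)$, all sequences of tests on $\Omega_{n,d(n)}$ of asymptotic size $\alpha < 1$ are asymptotically enhanceable, and the alternatives $\theta_n$ can be chosen to satisfy \eqref{eq:alpha}.
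\end{theorem}

The refinement \eqref{eq:alpha} is also noted by KP, at the end of their Section~7.5.

\begin{remark}\label{rem:beyond}
Normality plays a minor role. The proof of Proposition~\ref{prop:key} needs only that, for each $\varepsilon > 0$, there is a random variable $Y \geq 0$ with $\E(Y) = 1$ and $\E(Y \wedge 1) < \varepsilon$ such that the following holds: for every fixed $d$, the likelihood ratios of $d$ suitable sequences of alternatives converge jointly in distribution, under the null, to $d$ independent copies of $Y$.

For example, suppose one observes $n$ independent copies of $\theta + U$, where $U$ has $d$ independent standard exponential coordinates. This model is not LAN. Under the null, however, the likelihood ratios at $a e_1/n, \dots, a e_d/n$, with $a > 0$, are independent. Each equals $e^a$ with probability $e^{-a}$, and $0$ otherwise. Hence $\E(Y) = 1$ and $\E(Y \wedge 1) = e^{-a}$, and the conclusions of Proposition~\ref{prop:key} and Theorem~\ref{thm:slow} hold.
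\end{remark}

\subsection{Arbitrary diverging $d(n)$}

Example~2 of KP shows that the bound $d(n) \leq p(n)$ cannot be dropped without a further hypothesis. The one they use, their Assumption~3, is the following.

\begin{assumption}\label{as:embed}
Whenever $d_1 < d_2$, there is a map $F = F_{d_1,d_2} : \Theta_{d_1} \to \Theta_{d_2}$ with $F(0) = 0$ such that, for each $n$, the following two sets of functions on $\Theta_{d_1}$ coincide:
\[
\big\{\theta \mapsto \E_{n,d_2,F(\theta)}(\varphi) : \varphi \text{ a test on } \Omega_{n,d_2}\big\}
= \big\{\theta \mapsto \E_{n,d_1,\theta}(\varphi') : \varphi' \text{ a test on } \Omega_{n,d_1}\big\}.
\]
\end{assumption}

This assumption makes $b(n,d)$ non-increasing in $d$. Theorem~5.4 of KP therefore follows directly from Proposition~\ref{prop:key}, with no need for the sequence $p(n)$; see Section~\ref{sec:proofall}.

\begin{theorem}\label{thm:all}
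Let Assumptions~\ref{as:lan} and~\ref{as:embed} hold, and let $d(n) \to \infty$ be any non-decreasing sequence in $\N$. Then all sequences of tests on $\Omega_{n,d(n)}$ of asymptotic size $\alpha < 1$ are asymptotically enhanceable, and the alternatives $\theta_n$ can be chosen to satisfy \eqref{eq:alpha}.
\end{theorem}

\section{Conclusion}

A likelihood ratio with mean one can be close to zero with high probability, while the average of many independent copies of it is close to one. The first fact provides alternatives that are easy to detect one at a time. The second shows that no test of size bounded away from one detects all of them. Both facts can be expressed through the bounded function $x \wedge 1$, and so they are inherited by every sequence of models whose likelihood ratios converge in distribution to such copies. This accounts for the impossibility theorems of KP, and explains why a marginal condition is enough for them.

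\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:key}}\label{sec:proofprop}

Fix $\varepsilon > 0$. We show that $\bar{b}(d) \leq \varepsilon$ for all large $d$.

\subsubsection{Step 1: Choice of the signal strength and the dimension}

Choose $a > 0$ with $e^{-a^2/8} < \varepsilon$. Let $\xi_1, \xi_2, \dots$ be i.i.d.\ standard normal, and set $Y_i = \exp(a\xi_i - a^2/2)$ and $\bar{Y}_d = d^{-1}\sum_{i=1}^d Y_i$. Then
\[
\E(Y_i \wedge 1) \leq \E(Y_i^{1/2}) = e^{-a^2/8} < \varepsilon.
\]
Since $\E(Y_i) = 1$, the law of large numbers gives $\bar{Y}_d \to 1$ in probability. Hence $\E(\bar{Y}_d \wedge 1) > 1 - \varepsilon$ for all large $d$. Fix any such $d$.

\subsubsection{Step 2: Choice of the sample size}

For large $n$ the points $\theta_{i,n} = s_n^{-1} a\, \mathsf{I}_d^{-1/2} e_i$, $i = 1, \dots, d$, lie in $\Theta_d$. Suppressing $n$, write $L_i = L_{n,d}(\theta_{i,n})$ and $\bar{L} = d^{-1}\sum_{i=1}^d L_i$, and abbreviate $\E_0 = \E_{n,d,0}$ and $\E_i = \E_{n,d,\theta_{i,n}}$. Under the null, Assumption~\ref{as:lan} gives
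\[
\log L_i = a\, e_i' \mathsf{I}_d^{-1/2} Z_{n,d} - a^2/2 + o_{\PP}(1)
\qquad \text{and} \qquad
\mathsf{I}_d^{-1/2} Z_{n,d} \Rightarrow (\xi_1, \dots, \xi_d)'.
\]
Thus $(L_1, \dots, L_d) \Rightarrow (Y_1, \dots, Y_d)$ as $n \to \infty$. Because $x \wedge 1$ is bounded and continuous on $[0,\infty)$, Step~1 implies that for all large $n$
\begin{equation}\label{eq:two}
\max_{1 \leq i \leq d} \E_0(L_i \wedge 1) < \varepsilon
\qquad \text{and} \qquad
\E_0(\bar{L} \wedge 1) > 1 - \varepsilon.
\end{equation}
Fix any such $n$.

\subsubsection{Step 3: Choice of the blind spot}

Let $\varphi$ be a test on $\Omega_{n,d}$. Pointwise, $(1-\varphi)\bar{L} \geq (1-\varphi)(\bar{L} \wedge 1) \geq (\bar{L} \wedge 1) - \varphi$. So \eqref{eq:lr} and \eqref{eq:two} yield
\begin{equation}\label{eq:average}
\frac{1}{d}\sum_{i=1}^d \E_i(1-\varphi) \geq \E_0\big((1-\varphi)\bar{L}\big) > 1 - \varepsilon - \E_0(\varphi).
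\end{equation}
Hence $\E_i(\varphi) < \E_0(\varphi) + \varepsilon$ for some $i \in \{1, \dots, d\}$. For this $i$ let $\nu = \mathbf{1}\{L_i > 1\}$. By the equality case of \eqref{eq:lr}, and by \eqref{eq:two},
\[
\E_0(\nu) + \E_i(1-\nu) = \E_0\big(\nu + (1-\nu)L_i\big) = \E_0(L_i \wedge 1) < \varepsilon.
\]
So $\theta_{i,n}$ is an $\varepsilon$-blind spot of $\varphi$. As $\varphi$ was arbitrary, $b(n,d) \leq \varepsilon$. This holds for all large $n$, and therefore $\bar{b}(d) \leq \varepsilon$. \qed

\subsection{Proof of Theorem~\ref{thm:slow}}\label{sec:proofslow}

Choose natural numbers $N(1) < N(2) < \cdots$ such that $b(n,d) \leq \bar{b}(d) + 1/d$ for all $n \geq N(d)$. Put $p(n) = \max\{d : N(d) \leq n\}$ for $n \geq N(1)$, and $p(n) = 1$ otherwise. This sequence is non-decreasing and unbounded. Suppose $d(n) \leq p(n)$ and $d(n) \to \infty$. For $n \geq N(1)$ we have $N(d(n)) \leq N(p(n)) \leq n$, so Proposition~\ref{prop:key} gives
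\begin{equation}\label{eq:diag}
b(n,d(n)) \leq \bar{b}(d(n)) + 1/d(n) \to 0.
\end{equation}
Now apply Remark~\ref{rem:reduce}. \qed

\subsection{Proof of Theorem~\ref{thm:all}}\label{sec:proofall}

Let $d_1 < d_2$ and $\varepsilon > b(n,d_1)$, and let $\varphi$ be a test on $\Omega_{n,d_2}$. Assumption~\ref{as:embed} matches $\varphi$ with a test $\varphi'$ on $\Omega_{n,d_1}$. The latter has an $\varepsilon$-blind spot $\theta$, with auxiliary test $\nu'$, say. The same assumption matches $\nu'$ with a test $\nu$ on $\Omega_{n,d_2}$. Since $F(0) = 0$, the four expectations in \eqref{eq:blind} are the same for $(\varphi, \nu, F(\theta))$ as for $(\varphi', \nu', \theta)$. So $F(\theta)$ is an $\varepsilon$-blind spot of $\varphi$, and we conclude that $b(n,d_2) \leq b(n,d_1)$.

As $d(n) \to \infty$, it follows that $\limsup_n b(n,d(n)) \leq \bar{b}(k)$ for every $k \in \N$. By Proposition~\ref{prop:key}, $b(n,d(n)) \to 0$, and Remark~\ref{rem:reduce} applies. \qed

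\subsection{An asymptotic version of Assumption~\ref{as:embed}}\label{sec:asy}

Theorem~7.3 of KP allows the power functions to match only in the limit, as in their Assumption~4, which we restate next. For completeness we derive this extension too, following their reduction to the slowly diverging case.

\begin{assumption}\label{as:asy}
There are maps $F_{d_1,d_2} : \Theta_{d_1} \to \Theta_{d_2}$, for $d_1 < d_2$, that send $0$ to $0$ and have the following property. Let $r(n) < d(n)$ be non-decreasing unbounded sequences in $\N$, and put $F_n = F_{r(n),d(n)}$. Say that tests $\varphi_n$ on $\Omega_{n,d(n)}$ and $\varphi_n'$ on $\Omega_{n,r(n)}$ match if
\[
\sup_{\theta \in \Theta_{r(n)}} \big|\E_{n,d(n),F_n(\theta)}(\varphi_n) - \E_{n,r(n),\theta}(\varphi_n')\big| \to 0.
\]
Then every sequence $\varphi_n$ is matched by some $\varphi_n'$, and every sequence $\varphi_n'$ is matched by some $\varphi_n$.
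\end{assumption}

\begin{theorem}\label{thm:asy}
Theorem~\ref{thm:all} remains true with Assumption~\ref{as:asy} in place of Assumption~\ref{as:embed}.
\end{theorem}

\begin{proof}
Finitely many $n$ do not affect the conclusion, so we may assume $d(n) \geq 2$. Let $r(n) = p(n) \wedge (d(n) - 1)$, with $p(n)$ from Section~\ref{sec:proofslow}. This sequence is non-decreasing and unbounded, and $\varepsilon_n := b(n,r(n)) + 1/n \to 0$ by \eqref{eq:diag}.

Let $\varphi_n$ have asymptotic size $\alpha < 1$, and match it with $\varphi_n'$. Choose an $\varepsilon_n$-blind spot $\theta_n'$ of $\varphi_n'$, with auxiliary test $\nu_n'$, and match $\nu_n'$ with $\nu_n$. Since $F_n(0) = 0$, the tests $\varphi_n$ and $\nu_n$ satisfy \eqref{eq:blind} at $\theta_n = F_n(\theta_n')$ with $\varepsilon = \varepsilon_n + o(1)$. Hence both error probabilities of $\nu_n$ tend to zero, and \eqref{eq:alpha} holds.
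\end{proof}

\end{document}
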